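\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\vt}{\vartheta}
\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\EE}{\mathcal E}
\newcommand{\Ea}{E^{\alpha}}
\newcommand{\sg}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$\medskip}

\begin{document}
\title{Exact Tracking Errors of Sign-Error Adaptive Filters with Markovian Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately a sign-error adaptive filter can follow a parameter that jumps according to a finite Markov chain with transition rates of order $\e$. For a constant stepsize $\mu\to0$, the steady-state mean squares error is shown to be $V\mu+\Psi(\e/\mu)$ to first order, uniformly in $\e$. The constant $V$ is explicit, and $\Psi$ is the stationary error of a randomly switched subgradient flow. The signals may be correlated and unbounded, the noise needs no moments, and no projection is used. The formula replaces the bound $O(\mu+\e+\e^2/\mu)$ of Hashemi, Yin, and Wang, which is false in general, and shows that the best constant stepsize gives an error of order $\sqrt\e$. For independent signals with bounded regressors, we then optimize over all algorithms driven by the signs of their own prediction errors. The least error is asymptotic to $\Lambda\e\log(1/\e)$ with an explicit $\Lambda$. It is attained without knowledge of the states, the generator, or the law of the signals.

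\medskip\noindent{\bf Key Words.} Sign-error algorithms, Markovian parameters, mean squares errors, mixing signals, optimal stepsize, change detection.

\medskip\noindent{\bf Brief Title.} Exact Tracking Errors of Sign-Error Filters
\end{abstract}

\section{Introduction}
A sign-error filter keeps one bit of each prediction error. This makes it inexpensive to implement and insensitive to outliers \cite{Gersho}. In communication networks, the system being identified often moves abruptly among several operating modes, and a Markov chain is a common model for its parameter. The designer then needs to know which stepsize to use, what error to expect, and whether the same one-bit data could be put to better use.

Tracking of Markovian parameters was analyzed for the LMS algorithm by Yin and Krishnamurthy \cite{YK}, and for the sign-error algorithm by Hashemi, Yin, and Wang \cite{HYW}. The latter paper is our starting point. For bounded signals, stepsize $\mu$, and transition matrix $I+\e Q$, its Theorem 3.1 asserts a mean squares error of order $\mu+\e+\e^2/\mu$. That bound cannot hold, because the filter needs order $1/\mu$ steps to recover from each jump; see Remark \ref{rem:false}.

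Other results on the sign-error algorithm mostly concern a fixed or gradually drifting parameter. Weak convergence for constant stepsizes was obtained in \cite{YC}, and random walk models were treated in \cite{Eweda,YS}. Error bounds for discontinuous recursions with dependent data appear in \cite{CKRS}. For independent data and a fixed parameter, moment bounds and Gaussian approximations are given in \cite{ZHCX,WLWW}. These works do not evaluate the cost of jumps.

A second line of work concerns optimal filtering. When the model is known and the observations are fully available, the error for a slowly switching chain has order $\e\log(1/\e)$, with constants found by Khasminskii and Zeitouni \cite{KZ} and, for square loss, by Golubev \cite{Golubev}. Window rules with known regime means are compared with this benchmark in \cite{PN}. For unknown means and unquantized sub-Gaussian data, \cite{GIZ} gives nearly matching orders for the regret. Detection of a single change from one-bit data is studied in \cite{XC}.

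We obtain two main results. The first, Theorem \ref{thm:main}, is the formula
\[
\text{steady-state mean squares error}=V\mu+\Psi(\e/\mu)+o\big(\mu+\min\{1,\e/\mu\}\big),
\]
which holds as $\mu\to0$, uniformly over slow, comparable, and fast switching. Since $\Psi(\rho)\sim\Gamma\rho$ for small $\rho$, the best stepsize is $\sqrt{\Gamma\e/V}$, with error $2\sqrt{V\Gamma\e}$. The second result consists of Theorems \ref{thm:lower} and \ref{thm:upper}. Among all sign-error algorithms the least error is $(\Lambda+o(1))\e\log(1/\e)$, and one algorithm, depending only on $\e$ and the dimension, attains it for every admissible model. Unlike in optimal filtering, the model is unknown here, and the bit that is observed depends on the current estimate.

Section \ref{sec:for} gives the assumptions. Section \ref{sec:ms} proves an error bound valid at all times. Section \ref{sec:con} finds the limit of the error in each of the three time-scale regimes. Section \ref{sec:rate} contains the main results, and Section \ref{sec:num} evaluates the constants in two examples.

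\section{Problem Formulation}\label{sec:for}
The observations are $y_n=\ph_n'\al_n+e_n$, with regressor $\ph_n\in\rr^r$, parameter $\al_n\in\rr^r$, and noise $e_n\in\rr$. Starting from a nonrandom $\theta_0$, the algorithm with stepsize $0<\mu\le1$ is
\begin{equation}\label{alg}
\theta_{n+1}=\theta_n+\mu\ph_ns_n,\qquad s_n=\sg(y_n-\ph_n'\theta_n),
\end{equation}
where $\sg(0)=0$. Write $x_n=\al_n-\theta_n$ for the error, $Z_n=(\ph_n,e_n)$ for the signals, and
\[
\ell_n(x)=|\ph_n'x+e_n|-|e_n|,\qquad L(x)=E\ell_0(x),\qquad \xi_n=\ph_n\sg(e_n).
\]
The following conditions will be used.
\begin{itemize}
\item[(A1)] $\{\al_n\}$ is a Markov chain on a set $\M=\{a_1,\dots,a_{m_0}\}$ of $m_0\ge2$ distinct points, independent of $\{Z_n\}$, with any initial law. Its transition matrix is $I+\e Q$, where $Q=(q_{il})$ is an irreducible generator with stationary law $\nu$, and $0<\e\le\e_0:=1/(2\max_i|q_{ii}|)$.
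\item[(A2)] $\{Z_n:n\in\mathbb Z\}$ is stationary and absolutely regular, with $\beta$-mixing coefficients $\beta(k)=O(k^{-13})$, and $E|\ph_0|^{24}<\infty$.
\item[(A3)] $L(x)=\frac12x'Ax+o(|x|^2)$ as $x\to0$, where $A$ is symmetric and positive definite.
\item[(A4)] The convex function $\bar L(\theta)=\sum_i\nu_iL(a_i-\theta)$ has a unique minimizer $\theta_*$.
\end{itemize}

\begin{rem}{\rm
Condition (A2) admits tapped delay lines with stable Gaussian ARMA inputs, as well as colored noise without moments. Its exponents have not been optimized. Condition (A3) holds if $E\ph_0\ph_0'$ is nonsingular and, given $\ph_0$, the noise has median zero and a uniformly bounded density $f(\cdot|\ph_0)$ that is continuous and positive at zero. Then $A=2E[f(0|\ph_0)\ph_0\ph_0']$. In \cite{HYW}, smoothness and mixing are imposed on conditional expectations given the past, so neither set of hypotheses formally contains the other. Condition (A4) is needed only when $\e/\mu\to\infty$. It holds if $L$ is strictly convex.
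}\end{rem}

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\mu$, $\e$, $n$, or the path of the chain. The function $L$ is convex and Lipschitz with constant $K=E|\ph_0|$, so (A3) gives
\begin{equation}\label{growth}
c|x|^2/(1+|x|)\le L(x)\le K|x|.
\end{equation}
The derivative of $L$ at $0$ in the direction $u$ is $E[u'\xi_0+|u'\ph_0|1_{\{e_0=0\}}]$, and it vanishes for both $u$ and $-u$. Hence
\begin{equation}\label{center}
E\xi_0=0,\qquad P(e_0=0,\ \ph_0\ne0)=0.
\end{equation}
Since $\ph_ns_n$ is a subgradient of $\ell_n$ at $x_n$, every $z\in\rr^r$ satisfies
\begin{equation}\label{basic}
|\theta_{n+1}-z|^2\le|\theta_n-z|^2+2\mu[\ell_n(\al_n-z)-\ell_n(x_n)]+\mu^2|\ph_n|^2.
\end{equation}

We use three standard facts about mixing sequences.
\begin{itemize}
\item[(M1)] (Berbee \cite{Berbee}.) Let $U$ be a random vector determined by $\{Z_j:j<k\}$, and let $n\ge k$. On an enlarged space there is a $Z^*$ with the law of $Z_n$, independent of $U$, such that $P(Z^*\ne Z_n)\le\beta(n-k+1)$.
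\item[(M2)] (Yokoyama \cite{Yokoyama}.) Let $\{Y_k\}$ be stationary and centered, with $E|Y_0|^{24}<\infty$ and strong mixing coefficients $\gamma(k)$ satisfying $\sum_kk^5\gamma(k)^{1/2}<\infty$. Then $E|Y_1+\dots+Y_l|^{12}=O(l^6)$. The mixing condition holds for any function of a fixed number of consecutive $Z$'s.
\item[(M3)] (Davydov \cite{Davydov}.) $|E\xi_0\xi_k'|\le C\beta(k)^{1/2}(E|\xi_0|^4)^{1/2}$ for $k\ge1$.
\end{itemize}
In particular, we may define
\begin{equation}\label{V}
\Sigma=\sum_{k\in\mathbb Z}E\xi_0\xi_k',\qquad V=\tfrac12\tr(A^{-1}\Sigma).
\end{equation}
If the $\xi_n$ are uncorrelated, then $\Sigma=E\ph_0\ph_0'$ and $V>0$.

\section{Mean Squares Error Bounds}\label{sec:ms}
\begin{thm}\label{thm:bound}
Under {\rm(A1)--(A3)}, for all $n\ge0$, $0<\mu\le1$, and $0<\e\le\e_0$,
\[
E|x_n|^2\le C\big(\mu+\min\{1,\e/\mu\}+e^{-c\mu n}\big).
\]
\end{thm}

The proof rests on three lemmas that hold for each path of the chain. Let $\Ea$ be expectation given the whole path, and let $\|\cdot\|_p$ be the corresponding $L^p$ norm. With the path fixed, call a sequence $\{v_k\}$ \emph{slow} if $v_0$ is nonrandom, $v_k$ is a function of $Z_0,\dots,Z_{k-1}$, and $\|v_k-v_{k-1}\|_8\le C\mu$. For example, $v_k=\al_n-\theta_k$ is slow for each fixed $n$, and $v_n=x_n$.

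The first lemma separates an iterate from the current signal. As in the analysis of ergodic mirror descent \cite{DAJJ}, we work with the loss, which is Lipschitz, and not with its discontinuous gradient. Put $h_n(x)=\ell_n(x)-\xi_n'x$.

\begin{lem}\label{lem:dec}
For a slow sequence, the following hold uniformly in $n$ and the path.
\begin{itemize}
\item[\rm(a)] $|\Ea[\ell_n(v_n)-L(v_n)]|\le C\mu$.
\item[\rm(b)] $\big|\Ea\big[|v_n|^2(\ell_n(v_n)-L(v_n))\big]\big|\le C\mu(\|v_n\|_4^2+\mu^2)$.
\item[\rm(c)] If $\|v_n\|_4\le C\sqrt\mu$, then $\Ea h_n(v_n)=\frac12\Ea v_n'Av_n+o(\mu)$ as $\mu\to0$.
\end{itemize}
\end{lem}

\para{Proof.} Let $f(v,Z_n)$ be one of $\ell_n(v)$, $|v|^2\ell_n(v)$, and $h_n(v)$, and let $\bar f(v)=Ef(v,Z_0)$. Write $f(v_n,\cdot)=f(v_0,\cdot)+\sum_{k=1}^n[f(v_k,\cdot)-f(v_{k-1},\cdot)]$. Apply (M1) with $U=(v_{k-1},v_k)$ to the $k$th difference. H\"older's inequality gives
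\begin{equation}\label{tele}
|\Ea[f(v_n,Z_n)-\bar f(v_n)]|\le2\sum_{k=1}^n\beta(n-k+1)^{1/4}\sup_Z\|f(v_k,Z)-f(v_{k-1},Z)\|_{4/3}.
\end{equation}
The supremum is over all $Z=(\ph,e)$ with the law of $Z_0$, with any dependence on the $v$'s. With $l=n-k+1$, both $\|v_k\|_4$ and $\|v_{k-1}\|_4$ are at most $\|v_n\|_4+C\mu l$. Also $\sum_ll^2\beta(l)^{1/4}<\infty$.

In case (a), the difference in \eqref{tele} is at most $|\ph||v_k-v_{k-1}|$. In case (b), it is at most $|\ph|(|v_k|+|v_{k-1}|)^2|v_k-v_{k-1}|$. Both claims follow from H\"older's inequality, since $\frac18+\frac12+\frac18=\frac34$.

In case (c), $f(\cdot,Z)$ is convex with subgradient
\[
H(v,Z)=\ph[\sg(\ph'v+e)-\sg(e)],\qquad |H(v,Z)|\le2|\ph|1_{\{|e|\le|\ph||v|\}}.
\]
For any random $v$, splitting according to whether $|v|\le\|v\|_2^{1/2}$ gives
\begin{equation}\label{omega}
\|H(v,Z)\|_2\le\omega(\|v\|_2),\qquad
\omega(t):=2\big\|\ph1_{\{|e|\le|\ph|\sqrt t\}}\big\|_2+2\|\ph\|_4\min\{1,t\}^{1/4}.
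\end{equation}
The function $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$ by \eqref{center}. So the right side of \eqref{tele} is at most $C\mu\sum_l\beta(l)^{1/4}\omega(C\sqrt\mu+C\mu l)=o(\mu)$. Finally $\bar f=L$, and for each $\eta>0$ we have $|L(v)-\frac12v'Av|\le\eta|v|^2+C_\eta|v|^4$. This proves (c). \qed

The next lemma removes the need for truncation. Its proof is a last-exit argument of the kind used for stationary queues \cite{Loynes}.

\begin{lem}\label{lem:stab}
There is an $R<\infty$ such that $\|(|\theta_n|-R)^+\|_4\le C\mu$ for all $n$ and all paths.
\end{lem}

\para{Proof.} For an integer $m$, put
\[
B_n=\sum_{k=n}^{n+m-1}|\ph_k|,\qquad D_n=\min_{|u|=1}\sum_{k=n}^{n+m-1}|\ph_k'u|.
\]
By \eqref{growth}, $E\ph_0\ph_0'$ is nonsingular. The ergodic theorem therefore lets us fix $m$ with $ED_0>0$. Sum \eqref{basic} with $z=0$ over a block, and use $|\theta_k-\theta_n|\le\mu\sum_{n\le i<k}|\ph_i|$. This gives
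\[
|\theta_{n+m}|^2\le|\theta_n|^2+2\mu\sum_{k=n}^{n+m-1}\big(|y_k|-|y_k-\ph_k'\theta_n|\big)+\mu^2B_n^2.
\]
We have $|y|-|y-u|\le-|u|+2\min\{|u|,|y|\}$, and $|y_k|\le M|\ph_k|+|e_k|$ with $M=\max_i|a_i|$. Also $|\theta_{n+m}|\le|\theta_n|+\mu B_n$. Consequently $|\theta_n|\ge R$ implies $|\theta_{n+m}|\le|\theta_n|+\mu Y_n$, where
\[
Y_n=\min\Big\{B_n,\ -D_n+2\sum_{k=n}^{n+m-1}\min\Big\{|\ph_k|,\frac{M|\ph_k|+|e_k|}R\Big\}+\frac{B_n^2}{2R}\Big\}.
\]
This stationary sequence does not involve the chain or $\mu$. Moreover $|Y_n|\le B_n$, and $Y_n\to-D_n$ as $R\to\infty$. Fix $R>|\theta_0|$ with $EY_0<0$.

Let $n>0$ be a multiple of $m$. Going back to the last earlier multiple of $m$ at which $|\theta|<R$, we obtain
\[
|\theta_n|\le R+\mu\sup_{l\ge1}S_l,\qquad S_l=B_{n-lm}+\sum_{i=1}^{l-1}Y_{n-im}.
\]
For large $l$ we have $ES_l\le-cl$, and then (M2) gives
\[
E(S_l^+)^4\le(cl)^{-8}E|S_l-ES_l|^{12}\le Cl^{-2}.
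\]
Thus $E\sup_l(S_l^+)^4\le C$. For other $n$, the last incomplete block adds at most $C\mu$ in $L^4$. \qed

It follows that
\begin{equation}\label{far}
\|x_n\|_4\le C,\qquad \Ea\big[(1+|\theta_n|)^41_{\{|\theta_n|>2R\}}\big]\le C\mu^4.
\end{equation}
Let $\tau_n=\max\{t\le n:\al_{n-t}=\dots=\al_n\}$ be the age of the current state.

\begin{lem}\label{lem:age}
For all $n$ and all paths, $\|x_n\|_4^2\le C(\mu+e^{-c\mu\tau_n})$.
\end{lem}

\para{Proof.} Put $U_n=\Ea|x_n|^4$, and suppose that $\al_{n+1}=\al_n$. Squaring \eqref{basic} with $z=\al_n$ gives
\[
|x_{n+1}|^4\le|x_n|^4-4\mu|x_n|^2\ell_n(x_n)+C\mu^2|\ph_n|^2|x_n|^2+C\mu^4|\ph_n|^4.
\]
By \eqref{growth} and \eqref{far}, $\Ea[|x_n|^2L(x_n)]\ge cU_n-C\mu^4$. Lemma \ref{lem:dec}(b) and Young's inequality now yield, with $c\le1$,
\[
U_{n+1}\le(1-c\mu)U_n+C\mu^2U_n^{1/2}+C\mu^3\le(1-c\mu/2)U_n+C\mu^3.
\]
Iterate from time $n-\tau_n$, at which $U\le C$ by \eqref{far}. \qed

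\para{Completion of the Proof of Theorem \ref{thm:bound}.} For $t<n$, the event $\{\tau_n=t\}$ requires a jump at a given step, so it has probability at most $C\e$. Hence
\begin{equation}\label{age}
Ee^{-c\mu\tau_n}\le\min\{1,C\e/\mu\}+e^{-c\mu n}.
\end{equation}
Take expectations in Lemma \ref{lem:age}. \qed

\begin{rem}\label{rem:false}{\rm
The term $\e/\mu$ cannot be replaced by $\e+\e^2/\mu$. The first example of Section \ref{sec:num} satisfies the hypotheses of \cite[Theorem 3.1]{HYW}, and its error tends to $1/6$ as $\e=\mu\to0$. In the proof of that theorem, a bounded perturbation $V_3^\mu$ is meant to cancel the conditional mean of $|\al_{n+1}-\al_n|^2$ up to $O(\e^2)$. But the increments of a bounded perturbation average to zero over time, whereas this term has mean of order $\e$.
}\end{rem}

\section{Convergence Properties}\label{sec:con}
From now on, $\EE(\mu,\e)$ denotes either $\limsup_nE|x_n|^2$ or $\liminf_nE|x_n|^2$. Every statement holds for both choices.

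\subsection{Switching Limit: $\e/\mu\to\rho\in(0,\infty)$}
Because $L$ is convex and Lipschitz, the inclusion $\dot X\in-\partial L(X)$, $X_0=x$, has a unique Lipschitz solution $X_t(x)$, and $x\mapsto X_t(x)$ is nonexpansive \cite[Chapter III]{Brezis}. From $\frac d{dt}|X_t|^2\le-2L(X_t)$ and \eqref{growth},
\begin{equation}\label{decay}
|X_t(x)|\le|x|e^{-ct/(1+|x|)}.
\end{equation}
Let $a(\cdot)$ be a piecewise constant path in $\M$. Concatenating these flows solves
\begin{equation}\label{flow}
\dot\vt(t)\in\partial L(a(t)-\vt(t)).
\end{equation}
This agrees with the linear switched equation of \cite{HYW} only where $L$ is quadratic. Solutions have speed at most $K$, and for all $z$ and almost all $t$,
\begin{equation}\label{evi}
\frac d{dt}|\vt(t)-z|^2\le2[L(a(t)-z)-L(a(t)-\vt(t))].
\end{equation}
If $\hat\vt$ is a solution for another path $\hat a$, then for $s\le t$,
\begin{equation}\label{cont}
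|\vt(t)-\hat\vt(t)|\le|\vt(s)-\hat\vt(s)|+2K\int_s^t1_{\{a(u)\ne\hat a(u)\}}du.
\end{equation}

By \eqref{growth} and \eqref{evi} with $z=0$, we may enlarge $R$ so that solutions never leave the ball $\{|\vt|\le R\}$. Let $\mathcal D_T(a)$ be the set of values at time $0$ of the solutions that start in this ball at time $-T$. These compact sets decrease as $T$ grows.

Now let $a(t)$, $t\in\rr$, be the stationary chain with generator $\rho Q$. Almost surely it has arbitrarily long sojourns before time $0$. By \eqref{decay} and \eqref{cont}, $\mathcal D_T(a)$ shrinks to a point as $T\to\infty$. The same construction at each time defines a stationary solution $\vt_\rho(\cdot)$ of \eqref{flow}. Set
\begin{equation}\label{Psi}
\Psi(\rho)=E|a(0)-\vt_\rho(0)|^2.
\end{equation}
We have $\Psi(\rho)>0$. Otherwise the continuous path $\vt_\rho$ would equal the jump path $a$ at almost all times.

\begin{thm}\label{thm:mid}
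Assume {\rm(A1)--(A3)}. If $\mu\to0$ and $\e/\mu\to\rho\in(0,\infty)$, then $\EE(\mu,\e)\to\Psi(\rho)$.
\end{thm}

We first compare the iterates with \eqref{flow}.

\begin{lem}\label{lem:comp}
Let $\vt$ solve \eqref{flow} with $a(t)=\al_{\lfloor t/\mu\rfloor}$ and $\vt(j\mu)=\theta_j$. Then $\Ea|\theta_n-\vt(n\mu)|^2\le C\mu^2(n-j)$ for $n\ge j$.
\end{lem}

\para{Proof.} Write $\vt_k=\vt(k\mu)$. Integrate \eqref{evi} over $[k\mu,(k+1)\mu]$ with $z=\theta_{k+1}$, and add \eqref{basic} with $z=\vt_k$. Since $L$ is Lipschitz,
\[
|\theta_{k+1}-\vt_{k+1}|^2\le|\theta_k-\vt_k|^2+2\mu\big[(\ell_k-L)(\al_k-\vt_k)-(\ell_k-L)(x_k)\big]+C\mu^2(1+|\ph_k|^2).
\]
The sequence $\theta_0,\dots,\theta_j,\vt_{j+1},\vt_{j+2},\dots$ is slow. So both terms in brackets have expectation $O(\mu)$ by Lemma \ref{lem:dec}(a). Sum over $j\le k<n$. \qed

\para{Completion of the Proof of Theorem \ref{thm:mid}.} Fix $T$. Choose $n=n(\mu,\e)$ with $E|x_n|^2=\EE(\mu,\e)+o(1)$, so large that $\al_j$ has law $\nu+o(1)$ for $j=n-\lceil T/\mu\rceil$. Put $a^\mu(t)=\al_{n+\lfloor t/\mu\rfloor}$ for $-T\le t\le0$. By Lemmas \ref{lem:stab} and \ref{lem:comp} and by \eqref{cont}, the distance from $\theta_n$ to $\mathcal D_T(a^\mu)$ tends to zero in mean square.

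The rescaled geometric holding times converge to exponential ones. Hence the number of jumps of $a^\mu$, their times, and the states visited converge jointly in law to those of $a$ on $[-T,0]$. Let $d_T^-(a)$ and $d_T^+(a)$ be the least and greatest values of $|a(0)-z|^2$ over $z\in\mathcal D_T(a)$. By \eqref{cont}, they are bounded continuous functions of those data. So every limit point of $\EE(\mu,\e)$ lies between $Ed_T^-(a)$ and $Ed_T^+(a)$. Both tend to $\Psi(\rho)$ as $T\to\infty$. \qed

\subsection{Slow Switching: $\e\ll\mu$}
Here fluctuations around the current state and recovery from jumps can contribute on the same scale, so both must be computed exactly. The cost of recovery is
\begin{equation}\label{Gamma}
\Gamma=\sum_{i\ne l}\nu_iq_{il}\int_0^\infty|X_t(a_l-a_i)|^2dt\in(0,\infty).
\end{equation}

\begin{thm}\label{thm:slow}
Assume {\rm(A1)--(A3)}. If $\mu\to0$ and $\rho=\e/\mu\to0$, at any relative speed, then $\EE(\mu,\e)=V\mu+\Gamma\rho+o(\mu+\rho)$.
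\end{thm}

The fluctuations are handled by the next lemma. Convexity takes the place of a Taylor expansion of the update, as in Pollard's treatment of least absolute deviations \cite{Pollard}.

\begin{lem}\label{lem:loc}
As $\mu\to0$, $\Ea|x_n|^2=V\mu+o(\mu)$ uniformly over all $n$ and all paths with $\tau_n\ge\mu^{-3/2}$.
\end{lem}

\para{Proof.} Let $G=I-\mu A$, $w_0=0$, and $w_{k+1}=Gw_k-\mu\xi_k$. With $S_l=\xi_{k-1}+\dots+\xi_{k-l}$, summation by parts gives
\[
w_k=-\mu G^{k-1}S_k-\mu^2A\sum_{l=1}^{k-1}G^{l-1}S_l.
\]
For small $\mu$ we have $|G|\le1-c\mu$, so (M2) yields $\|w_k\|_{12}\le C\sqrt\mu$. In particular $\{w_k\}$ is slow. Moreover,
\[
\mu^{-1}E|w_n|^2=\sum_{|l|<n}\tr\Big(\mu\sum_{i=0}^{n-1-|l|}G^{|l|+2i}\,E\xi_0\xi_l'\Big).
\]
As $\mu\to0$ and $\mu n\to\infty$, the matrices $\mu\sum_iG^{|l|+2i}$ converge boundedly to $(2A)^{-1}$. By (M3), $\mu^{-1}E|w_n|^2\to V$.

It remains to show that $d_k=x_k-w_k$ satisfies $\Ea|d_n|^2=o(\mu)$. Let $n-\frac12\mu^{-3/2}\le k<n$. Then $\|x_k\|_4\le C\sqrt\mu$ by Lemma \ref{lem:age}, and
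\[
d_{k+1}=d_k-\mu[H(x_k,Z_k)-Aw_k].
\]
The bracket is $o(1)$ in $L^2$ by \eqref{omega}. Convexity gives $d_k'H(x_k,Z_k)\ge h_k(x_k)-h_k(w_k)$. Applying Lemma \ref{lem:dec}(c) to both terms,
\begin{align*}
\Ea|d_{k+1}|^2&\le\Ea|d_k|^2-\mu\Ea[x_k'Ax_k-w_k'Aw_k-2d_k'Aw_k]+o(\mu^2)\\
&=\Ea|d_k|^2-\mu\Ea d_k'Ad_k+o(\mu^2)\le(1-c\mu)\Ea|d_k|^2+o(\mu^2),
\end{align*}
uniformly in $k$. Iterating over this range of $k$ gives the claim. \qed

\para{Completion of the Proof of Theorem \ref{thm:slow}.} Fix $T$, and split $E|x_n|^2$ into three parts according to $\tau_n$. In each part we let $n\to\infty$ first.

Suppose $\tau_n=t\le T/\mu$, and let $j=n-t$, $\al_{j-1}=a_i$, $\al_j=a_l$. Then $x_j=a_l-a_i+x_{j-1}-\mu\ph_{j-1}s_{j-1}$. Since $X_{\mu t}$ is nonexpansive, Lemmas \ref{lem:age} and \ref{lem:comp} give
\[
\big|\Ea|x_n|^2-|X_{\mu t}(a_l-a_i)|^2\big|\le C_T\big(\sqrt\mu+e^{-c\mu\tau_{j-1}}\big).
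\]
By the Markov property and \eqref{age}, the expectation of the right side on $\{\tau_n=t\}$ is at most $C_T\e(\sqrt\mu+\rho)$ in the limit. Summed over $t\le T/\mu$, this is $o(\rho)$. The probability of the configuration $(t,i,l)$ tends to $\e\nu_iq_{il}(1+\e q_{ll})^t$, and the last factor tends to one uniformly for $t\le T/\mu$. So the first part is a Riemann sum, equal to
\[
\rho\sum_{i\ne l}\nu_iq_{il}\int_0^T|X_s(a_l-a_i)|^2ds+o(\rho).
\]

By Lemma \ref{lem:age}, the part with $T/\mu<\tau_n<\mu^{-3/2}$ is at most
\[
C\e\sum_{T/\mu<t<\mu^{-3/2}}(\mu+e^{-c\mu t})\le C\rho(\sqrt\mu+e^{-cT}).
\]
Finally, $\mu P(\tau_n<\mu^{-3/2})\le C\rho\sqrt\mu$. By Lemma \ref{lem:loc}, the part with $\tau_n\ge\mu^{-3/2}$ is therefore $V\mu+o(\mu+\rho)$. Add the three parts and let $T\to\infty$. \qed

\subsection{Fast Switching: $\mu\ll\e$}
The estimate can no longer follow the chain. It settles near $\theta_*$, which in general differs from the stationary mean of the parameter.

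\begin{thm}\label{thm:fast}
Assume {\rm(A1)--(A3)}, and let $\mu\to0$ and $\e/\mu\to\infty$. Then
\[
\liminf\EE(\mu,\e)\ge\min_z\sum_i\nu_i|a_i-z|^2>0.
\]
If {\rm(A4)} also holds, then $\EE(\mu,\e)\to\Psi(\infty):=\sum_i\nu_i|a_i-\theta_*|^2$.
\end{thm}

\para{Proof.} Write $I+\e Q=(1-\e/\e_0)I+(\e/\e_0)(I+\e_0Q)$. The matrix $I+\e_0Q$ is irreducible and aperiodic. By the binomial formula, each row of $(I+\e Q)^k$ is within $Ce^{-c\e k}$ of $\nu$.

Take $k=\lceil(\e\mu)^{-1/2}\rceil$, so that $\e k\to\infty$ and $\mu k\to0$. Replace $\theta_n$ by $\theta_{n-k}$, condition on $(\theta_{n-k},\al_{n-k})$, and replace it back. Using \eqref{far}, for $f=L$ and for $f=|\cdot|^2$ we get
\begin{equation}\label{avg}
Ef(\al_n-\theta_n)=\sum_i\nu_iEf(a_i-\theta_n)+o(1)\quad\text{uniformly in }n\ge k.
\end{equation}
This proves the first claim.

Under (A4), for each $\eta>0$ there is $c_\eta>0$ such that $\bar L(\theta)-\bar L(\theta_*)\ge c_\eta(|\theta-\theta_*|^2-\eta)$ for $|\theta|\le2R$. Put $u_n=E|\theta_n-\theta_*|^2$. Combining \eqref{basic} for $z=\theta_*$ with Lemma \ref{lem:dec}(a), \eqref{far}, and \eqref{avg}, we obtain
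\[
u_{n+1}\le u_n-2c_\eta\mu(u_n-\eta)+o(\mu),\qquad n\ge k.
\]
Hence $\limsup_nu_n\le\eta+o(1)$. As $\eta$ is arbitrary, \eqref{avg} gives the second claim. \qed

\section{Rates of Convergence}\label{sec:rate}
\subsection{Constant Stepsizes}
The three regimes combine into one formula, with $V$, $\Psi$, and $\Gamma$ given by \eqref{V}, \eqref{Psi}, and \eqref{Gamma}.

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A4)}. The function $\Psi$ is continuous and positive on $(0,\infty]$, $\Psi(\rho)/\rho\to\Gamma$ as $\rho\to0$, and
\begin{equation}\label{main}
\lim_{\mu\to0}\ \sup_{0<\e\le\e_0}\frac{|\EE(\mu,\e)-V\mu-\Psi(\e/\mu)|}{\mu+\min\{1,\e/\mu\}}=0.
\end{equation}
Without {\rm(A4)}, the same conclusions hold on any bounded range of $\rho=\e/\mu$.
\end{thm}

\para{Proof.} Let $\rho_k\in(0,\infty)$ converge in $[0,\infty]$. By Theorem \ref{thm:mid}, we can choose $\mu_k\le\min\{1,\rho_k\}/k$ with $\rho_k\mu_k\le\e_0$ and
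\[
|\EE(\mu_k,\rho_k\mu_k)-\Psi(\rho_k)|\le\min\{1,\rho_k\}/k.
\]
Apply Theorem \ref{thm:mid}, \ref{thm:slow}, or \ref{thm:fast} to this sequence, according to the limit of $\rho_k$. This gives the stated properties of $\Psi$.

Any sequence $(\mu_k,\e_k)$ with $\mu_k\to0$ has a subsequence along which $\e_k/\mu_k$ converges in $[0,\infty]$. Along it, the same three theorems and the properties of $\Psi$ show that the ratio in \eqref{main} tends to zero. \qed

\begin{cor}\label{cor:opt}
Assume {\rm(A1)--(A3)} and $V>0$. There is $\mu_0>0$ such that
\[
c\le\frac{\EE(\mu,\e)}{\mu+\min\{1,\e/\mu\}}\le C\qquad\text{for all }\mu\le\mu_0,\ \e\le\e_0.
\]
As $\e\to0$, $\inf_{\mu\le\mu_0}\EE(\mu,\e)\sim2\sqrt{V\Gamma\e}$, and $\mu=\sqrt{\Gamma\e/V}$ attains this value to first order.
\end{cor}

\para{Proof.} The upper bound is Theorem \ref{thm:bound}. The lower bound follows from the subsequence argument above, using the first claim of Theorem \ref{thm:fast}. These bounds force any stepsize with error $O(\sqrt\e)$ to be of exact order $\sqrt\e$. Theorem \ref{thm:slow} applies to such stepsizes, and it remains to minimize $V\mu+\Gamma\e/\mu$. \qed

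\subsection{A Lower Bound for All Sign-Error Algorithms}
By a \emph{sign-error algorithm} we now mean any rule that computes $\theta_n$ from $\{(\ph_k,s_k):k<n\}$ and an independent random seed, where $s_k=\sg(y_k-\ph_k'\theta_k)$ as before. This includes variable stepsizes, matrix gains, and restarts. We measure performance by
\[
\mathcal R=\limsup_{n\to\infty}\frac1n\sum_{k<n}E|x_k|^2\le\limsup_{n\to\infty}E|x_n|^2.
\]
For the rest of this section we add the following condition.
\begin{itemize}
\item[(A5)] The $Z_n$ are independent and $\ph_0$ is bounded. Given $\ph_0$, the noise $e_0$ has median zero and a density bounded by a nonrandom constant.
\end{itemize}
For $s=\pm1$, let $p_x(s|\ph)=P(\sg(\ph_0'x+e_0)=s\mid\ph_0=\ph)$. Then $p_0=1/2$ and $|p_x-p_z|\le C|x-z|$. Define
\[
J(x)=E\sum_{s=\pm1}p_x(s|\ph_0)\log\big(2p_x(s|\ph_0)\big),\qquad
\Lambda=\sum_{i\ne l}\nu_iq_{il}\frac{|a_l-a_i|^2}{J(a_l-a_i)}.
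\]
Thus $J(x)$ is the mean relative entropy of the sign with respect to a fair coin. The vector $g(x)=E\ph_0\sg(\ph_0'x+e_0)$ satisfies $x'g(x)\ge L(x)$, and it vanishes if $J(x)=0$. Hence $0<J(x)\le\log2$ for $x\ne0$. Throughout, $b=\lceil\log(1/\e)\rceil$ and $\e\to0$.

\begin{thm}\label{thm:lower}
Assume {\rm(A1)--(A3)} and {\rm(A5)}. Every sign-error algorithm, even one designed with full knowledge of the model, has $\mathcal R\ge(\Lambda-o(1))\,\e\log(1/\e)$. The term $o(1)$ does not depend on the algorithm.
\end{thm}

\para{Proof.} We adapt the change of measure that Lai \cite{Lai} used for detection delays. We may assume that $\mathcal R\le\Lambda\e b$. Fix a small $\eta>0$ and a pair $i\ne l$ with $q_{il}>0$. Put $J=J(a_l-a_i)$ and $m=\lfloor(1-2\eta)b/J\rfloor$. For large $j$, let $P_j^0$ and $P_j^1$ be the conditional laws given, respectively,
\[
\{\al_{j-1}=\dots=\al_{j+m}=a_i\}\quad\text{and}\quad\{\al_{j-1}=a_i,\ \al_j=\dots=\al_{j+m}=a_l\}.
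\]
For a fixed small $\delta>0$, let $\sigma=\min\{k\ge j:|\theta_k-a_i|>\delta\}$ and $F_j=\{\sigma\le j+m\}$. Constants in this proof may depend on $\eta$ and $\delta$.

The first conditioning event has probability bounded below. So $P_j^0(F_j)\le C\sum_{k=j}^{j+m}E|x_k|^2$, and the upper Ces\`aro limit of $P_j^0(F_j)$ in $j$ is at most $C\e b^2$.

The seed and the data before time $j$ have the same law under $P_j^0$ and $P_j^1$. The event $F_j$ is determined by the seed and the data before time $\min\{\sigma,j+m\}$. Their log-likelihood ratio is
\[
S=\sum_{j\le k<\min\{\sigma,j+m\}}\log\frac{p_{a_l-\theta_k}(s_k|\ph_k)}{p_{a_i-\theta_k}(s_k|\ph_k)}.
\]
In each term $|\theta_k-a_i|\le\delta$. For small $\delta$, the denominators therefore lie in $[1/4,3/4]$, and under $P_j^1$ the terms have bounded conditional second moments. Binary relative entropy is uniformly continuous on $[0,1]\times[1/4,3/4]$, so for small $\delta$ their conditional means are at most $(1+\eta/2)J$. These means sum to at most $(1-3\eta/2)b$. By Chebyshev's inequality,
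\[
P_j^1(F_j)\le P_j^1\big(S>(1-\eta)b\big)+e^{(1-\eta)b}P_j^0(F_j)\le C/b+e^{(1-\eta)b}P_j^0(F_j).
\]
The upper Ces\`aro limit of the right side is at most $C/b+C\e^\eta b^2=o(1)$.

The second conditioning event has limiting probability $\e\nu_iq_{il}(1+\e q_{ll})^m\sim\e\nu_iq_{il}$. When it occurs and $F_j$ does not, $|x_k|\ge|a_l-a_i|-\delta$ for $j\le k\le j+m$. The time intervals obtained from different jumps are disjoint. Therefore
\[
\mathcal R\ge(1-o(1))(1-2\eta)\,\e b\sum_{i\ne l}\nu_iq_{il}\frac{(|a_l-a_i|-\delta)^2}{J(a_l-a_i)}.
\]
Since $\delta$ and $\eta$ can be taken arbitrarily small, the theorem follows. \qed

In particular, no sign-error algorithm achieves the order $\e$ that the bound of \cite{HYW} would give at $\mu=\e$.

\subsection{An Algorithm Attaining the Bound}
We keep a bank of sign-error filters with stepsize $\e$, of which at most one is active. The others retain their values, so a state need not be learned again when it recurs. The active filter is dropped when its signs become predictable from the regressors. Banks of models and memory for recurring regimes are known ideas \cite{NB,BW}. The detector is Page's recursion \cite{Page}, applied to bets on the signs as in \cite{SRR}.

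Let $\e$ be small, and put $\kappa=\log b$, $\delta=\kappa^{-2}$, and $N=b^2$. Let $B(z,t)$ be the closed ball with center $z$ and radius $t$, and let $\Pi$ denote Euclidean projection. Choose a finite $\delta$-net of $B(0,\kappa)$. For each net point $z$, store a vector $\theta^z\in B(z,4\delta)$, initially equal to $z$. Fix an enumeration $\psi_1,\psi_2,\dots$ of the functions $\tanh\circ\,p$, where $p$ is a polynomial on $\rr^r$ with rational coefficients. The algorithm repeats the following \emph{cycle}.

\begin{enumerate}
\item \emph{Search.} Start from $u_1=0$. At the $t$th of $N$ successive steps, use $\theta_n=u_t$ and set
\[
u_{t+1}=\Pi_{B(0,\kappa)}\big(u_t+\kappa^2t^{-1}\ph_ns_n\big).
\]
The output is $u_{N+1}$. Perform this search twice. If the outputs are more than $2\delta$ apart, end the cycle. Otherwise select a net point $z$ within $\delta$ of the second output.
\item \emph{Run.} Set $W^1=\dots=W^b=0$. At each step use $\theta_n=\theta^z$, and update
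\[
\theta^z\leftarrow\Pi_{B(z,4\delta)}(\theta^z+\e\ph_ns_n),\qquad
W^j\leftarrow\big(W^j+\log(1+s_n\psi_j(\ph_n))-1/\kappa\big)^+.
\]
End the cycle as soon as some $W^j\ge b+2\kappa$, or after $\lceil1/\e\rceil$ steps of the run.
\end{enumerate}

\begin{thm}\label{thm:upper}
For every model satisfying {\rm(A1)--(A3)} and {\rm(A5)}, this algorithm has
\[
\mathcal R=(\Lambda+o(1))\,\e\log(1/\e).
\]
\end{thm}

We begin with the search.

\begin{lem}\label{lem:search}
Condition on the past at the start of a search, and on a path of the chain that equals $a$ throughout the search. For small $\e$, the expected total squared error during the search is at most $C\kappa^6$, and $P(|u_{N+1}-a|>\delta)\le\e^2$.
\end{lem}

\para{Proof.} Put $v_t=a-u_t$. For small $\e$ we have $a\in B(0,\kappa)$ and $|v_t|\le2\kappa$. Then \eqref{growth} gives $2\kappa^2v_t'g(v_t)\ge|v_t|^2$. Since projection is nonexpansive,
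\[
t|v_{t+1}|^2\le(t-1)|v_t|^2+C\kappa^4/t+\Delta_t,\qquad \Delta_t=2\kappa^2v_t'(g(v_t)-\ph_ns_n).
\]
The $\Delta_t$ are martingale differences bounded by $C\kappa^3$. As $\log N=2\kappa$, summation gives $t|v_{t+1}|^2\le C\kappa^5+\sum_{k\le t}\Delta_k$ for $t\le N$. Thus $E|v_{t+1}|^2\le C\kappa^5/t$, which proves the first claim. By Azuma's inequality,
\[
P(|v_{N+1}|>\delta)\le\exp(-cN\delta^4/\kappa^6)=\exp(-cb^2/\kappa^{14})\le\e^2
\]
for small $\e$. \qed

\para{Completion of the Proof of Theorem \ref{thm:upper}.} By Theorem \ref{thm:lower}, only the upper bound is needed. Let $\mathcal G_n$ be generated by $\{Z_k:k<n\}$ and $\{\al_k:k\le n\}$. Cycles start at stopping times, and the estimates for a cycle below are conditional on the past at its start. The \emph{frequency} of a random set of times is the upper limit of $n^{-1}$ times the expected number of its elements before $n$.

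\emph{Step 1: cycles have frequency $O(\e)$.} Call a cycle \emph{clean} if the parameter is constant during the $2N+1$ steps from its start and both outputs are within $\delta$ of it. By Lemma \ref{lem:search}, a cycle is clean with probability at least $1-C\e N$. A clean cycle starts a run whose ball $B(z,4\delta)$ contains the parameter.

With probability at least $c$, the cycle is clean and there is no jump during the next $\lceil1/\e\rceil$ steps. Condition on a clean start and such a path. Then $|x_n|\le8\delta$ throughout the run, so $1+s_n\psi_j(\ph_n)$ has conditional mean at most $1+C\delta\le e^{1/\kappa}$. For each $j$ and each starting step, the product of the factors $e^{-1/\kappa}(1+s_n\psi_j(\ph_n))$, stopped at the end of the run, is a nonnegative supermartingale. By the maximal inequality, some $W^j$ reaches the threshold with probability at most $b\lceil1/\e\rceil e^{-b-2\kappa}\le2/b$.

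Hence each cycle lasts at least $1/\e$ steps with probability at least $c$. At most $\e n+1$ cycles of that length start before time $n$. So the expected number of all cycles starting before $n$ is at most $C(\e n+1)$.

\emph{Step 2: searches and improper runs.} Call a net point $z$, and a run using it, \emph{proper} if $B(z,4\delta)$ contains a state. For small $\e$ this state is unique; denote it by $a(z)$. If at most one jump occurs during the two searches, then one search sees a constant parameter. If its output is within $\delta$ of that parameter, any selected $z$ is proper. Thus an improper run has probability at most $C(\e N)^2+2\e^2$.

At all times $|x_n|\le C\kappa$. So the expected total squared error per cycle from searches and improper runs is at most
\[
C\kappa^6+C(\e N)N\kappa^2+C(\e N)^2\kappa^2/\e=O(\kappa^6).
\]
By Step 1, these steps contribute $O(\e\kappa^6)=o(\e b)$ to $\mathcal R$.

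\emph{Step 3: mismatched steps.} A step of a proper run is \emph{mismatched of type $(i,l)$} if $a(z)=a_i$ and $\al_n=a_l\ne a_i$. This event belongs to $\mathcal G_n$, and on it $|x_n-d|\le8\delta$, where $d=a_l-a_i$. A \emph{stretch} is a maximal interval of such steps within one run. Let $f_{il}$ be the frequency of these steps, and $f_{il}^*$ the frequency of starts of stretches.

Fix a small $\eta>0$, and let $\chi(\ph)=2p_d(1|\ph)-1$, so that $2p_d(s|\ph)=1+s\chi(\ph)$. By concavity of the logarithm, the functional
\[
\psi\mapsto E\sum_sp_d(s|\ph_0)\log(1+s\psi(\ph_0))
\]
is at least $(1-\eta)J(d)$ at $\psi=(1-\eta)\chi$. Approximate this function in $L^1$ of the law of $\ph_0$ by a continuous function bounded by $1-\eta$. Then apply the Weierstrass theorem to its inverse hyperbolic tangent. This yields an index $j$, independent of $\e$, at which the functional is at least $(1-2\eta)J(d)$. On the support of $\ph_0$, $\psi_j$ is bounded away from $\pm1$. So for small $\e$ we have $j\le b$, and at each step of type $(i,l)$,
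\[
E\big[\log(1+s_n\psi_j(\ph_n))-1/\kappa\mid\mathcal G_n\big]\ge(1-3\eta)J(d).
\]
The sum of these increments over any initial part of a stretch is at most the resulting value of $W^j$, hence at most $b+2\kappa+\log2$. Sum over all steps of type $(i,l)$ before a given time and take expectations. Since $\eta$ is arbitrary,
\begin{equation}\label{wald}
f_{il}\le(1+o(1))\,bf_{il}^*/J(a_l-a_i).
\end{equation}

Each stretch starts at a jump or at the start of a run. Thus $f_{il}^*=O(\e)$ and $f_{il}=O(\e b)$. More precisely, a stretch of type $(i,l)$ starts in one of three ways:
\begin{itemize}
\item at the start of the run of a cycle that is not clean, with frequency $O(\e^2N)$;
\item at a jump directly after a mismatched step, with frequency $O(\e^2b)$;
\item at a jump from $a_i$ to $a_l$, with frequency at most $\e\nu_iq_{il}$.
\end{itemize}
So $f_{il}^*\le\e\nu_iq_{il}+o(\e)$. By \eqref{wald}, mismatched steps contribute at most
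\[
\sum_{i\ne l}f_{il}\,(|a_l-a_i|+8\delta)^2\le(\Lambda+o(1))\,\e b.
\]

\emph{Step 4: matched steps.} The remaining steps belong to proper runs and have $\al_n=a(z)$. Let $U_n$ be the sum of $|\theta^z-a(z)|^2$ over all proper $z$ at time $n$. For fixed $\e$, it is bounded. At a matched step $|x_n|\le8\delta$, and
\[
E[U_{n+1}-U_n\mid\mathcal G_n]\le-2\e L(x_n)+C\e^2\le-c\e|x_n|^2+C\e^2.
\]
At a mismatched step, $U_{n+1}-U_n\le C\e\delta+C\e^2$. At all other steps $U_n$ is unchanged. Averaging over time shows that matched steps contribute at most $C\e+C\delta\sum_{i\ne l}f_{il}=o(\e b)$. Adding Steps 2--4 completes the proof. \qed

\begin{rem}{\rm
The algorithm needs $\e$ only up to a constant factor, since such a factor can be absorbed into the unknown $Q$. Its design constants were chosen to keep the proof short, and the term $o(1)$ decays very slowly. We make no claim about its performance at moderate $\e$. Unlike Theorem \ref{thm:main}, Theorems \ref{thm:lower} and \ref{thm:upper} are proved only for independent signals.
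}\end{rem}

\section{Numerical Examples}\label{sec:num}
The values in this section are computed from the formulas above, with $r=1$.

First let $\ph_n=1$, let the $e_n$ be independent and uniform on $[-1,1]$, and let $\M=\{-\frac12,\frac12\}$ with $q_{12}=q_{21}=1$. Then $L(x)=x^2/2$ for $|x|\le1$, and $V=1/2$. The stationary solution of \eqref{flow} is $\vt_\rho(0)=\int_0^\infty e^{-t}a(-t)dt$, and $Ea(0)a(t)=\frac14e^{-2\rho|t|}$. This gives $\Psi(\rho)=\rho/(2+4\rho)$. By Theorem \ref{thm:main}, uniformly in $\e$,
\[
\EE(\mu,\e)\sim\frac\mu2+\frac{\e}{2\mu+4\e}\qquad\text{as }\mu\to0.
\]
The choice $\mu=\e$ has limiting error $1/6$. The best constant stepsize is asymptotic to $\sqrt\e$, and so is its error. Since $J(\pm1)=\log2$, the least error among all sign-error algorithms is asymptotic to $\e\log_2(1/\e)$.

Next consider the model simulated in \cite{HYW}. The regressors are standard normal, the noise is normal with standard deviation $\sigma=1/2$, and all are independent. The states are $-1,0,1$, and
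\[
Q=\begin{pmatrix}-0.6&0.4&0.2\\0.2&-0.5&0.3\\0.4&0.1&-0.5\end{pmatrix},\qquad \nu=(\tfrac13,\tfrac13,\tfrac13).
\]
These signals are unbounded, but they satisfy (A2)--(A4). We have $L(x)=\sqrt{2/\pi}\,(\sqrt{x^2+\sigma^2}-\sigma)$, whence
\[
V=\sigma\sqrt{\pi/8},\qquad
\int_0^\infty|X_t(d)|^2dt=\int_0^{|d|}\frac{x^2\,dx}{L'(x)}=\frac{\sqrt{\pi/2}}3\big[(d^2+\sigma^2)^{3/2}-\sigma^3\big].
\]
Thus $V\approx0.313$, $\Gamma\approx0.899$, and $\Psi(\infty)=2/3$. For small $\e$, the best constant stepsize is about $1.69\sqrt\e$, and its error is about $1.06\sqrt\e$.

\end{document}
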